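# Multivariate Spearman's rho for zero-inflated data: formulation and attainable bounds in every dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend the formulation of Spearman's rho for zero-inflated count data from two variables to any number. For the average pairwise coefficient and a common probability of zero, we determine the attainable range in closed form in every dimension. For unequal probabilities, we find the exact lower bound under a balance condition. For arbitrary prescribed margins, count margins included, we locate it up to an explicit error.

## 1. Introduction

Rank correlations are easy to interpret only when their attainable range is known. Ties shrink the range of Spearman's rho by an amount that depends on the margins (Denuit and Lambert, 2005; Nešlehová, 2007). With two variables, both ends of the range come from the Fréchet–Hoeffding copulas. With three or more, the upper end is still attained by comonotone variables. However, the lower Fréchet–Hoeffding bound is no longer a copula, so the lower end requires an optimization over all joint distributions.

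We study this problem for zero-inflated data. Formulations and bounds for Kendall's tau were developed by Pimentel et al. (2015), Denuit and Mesfioui (2017) and Perrone et al. (2023). For Spearman's rho, Mesfioui et al. (2022) treated general discrete margins, Arends et al. (2025b) zero-inflated continuous margins, and Arends et al. (2025a) zero-inflated counts. All these results are bivariate. In higher dimensions, Mesfioui and Quessy (2010) and Mesfioui and Trufin (2022) gave upper bounds in the presence of ties, and Wang and Wang (2011) solved the minimization for the orthant coefficient without ties. Arends et al. (2025a) ask for sharper multivariate bounds under zero inflation.

We first extend their main formula to every dimension (Theorem 1). We then bound the minimum from both sides for arbitrary margins (Theorem 2). Our main result, Theorem 3, gives the exact range for all dimensions and all common zero probabilities, and Theorem 4 treats unequal ones.

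The closest methods come from joint mixability (Wang and Wang, 2016; Mao et al., 2019) and from bin packing. Lueker (1983) and Rhee and Talagrand (1988) determined when items uniform on an interval can be packed perfectly. Apart from our cap on the number of items per bin, this is the question of when the variance in Theorem 3 vanishes, and we do not claim that dichotomy as new. Our problem also requires the exact minimum when it is positive, and margins that differ.

Section 2 fixes notation, Section 3 states the results, Section 4 illustrates them, and Section 5 lists what remains open.

## 2. Background and notation

Let $X=(X_1,\dots,X_d)$, $d\ge2$, be non-negative with margins $F_i$. Write $p_i=P(X_i=0)\in(0,1)$ for the total mass at zero, and put
$$q_i=1-p_i,\qquad m=\sum_i q_i=k+\theta,\qquad k=\lfloor m\rfloor .$$
Thus $m$ is the expected number of positive coordinates. The mid-ranks are $R_i=\{F_i(X_i)+F_i(X_i-)\}/2$. If $X'$ and $X''$ are independent copies of $X$, Spearman's rho is
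$$\rho_S(X_i,X_j)=3E[\operatorname{sgn}(X_i-X_i')\operatorname{sgn}(X_j-X_j'')]=12\operatorname{Cov}(R_i,R_j).\tag{1}$$
We use the mid-rank forms of two standard extensions (Schmid and Schmidt, 2007), the average pairwise coefficient and the orthant coefficient:
$$\bar\rho=\binom d2^{-1}\sum_{i<j}\rho_S(X_i,X_j),\qquad \rho^+=\kappa_d\Big(E\prod_i 2R_i-1\Big),\qquad \kappa_d=\frac{d+1}{2^d-d-1}.$$
Both equal $\rho_S$ when $d=2$. In that case, Theorem 1 of Arends et al. (2025a) reads
$$\rho_S=p_{11}q_1q_2\rho_{S^*}+3p_{11}\{p_{10}(1-2p_1^*-p_1^\dagger)+p_{01}(1-2p_2^*-p_2^\dagger)\}+3(p_{00}p_{11}-p_{01}p_{10}).\tag{2}$$
Here the $p_{ab}$ are the probabilities of the four zero/positive patterns, and $\rho_{S^*}$ is the middle expression of (1) conditioned on its four variables being positive. The numbers $p_1^*$ and $p_1^\dagger$ are the probabilities that $X_1$ drawn under pattern $10$ exceeds, respectively equals, an independent $X_1$ drawn under pattern $11$. The numbers $p_2^*,p_2^\dagger$ are defined symmetrically.

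We write $Y\le_{cx}Y'$ if $E\varphi(Y)\le E\varphi(Y')$ for all convex $\varphi$. We use two published coupling results.

**(A)** (Wang and Wang, 2016.) Consider laws with non-increasing densities on supports $[l_i,l_i+L_i]$ and with means $\mu_i$. If $\sum_i(\mu_i-l_i)\ge\max_iL_i$, they can be coupled to have a constant sum. By reflection, the same holds for non-decreasing densities, with distances measured from the right endpoints. In particular, it holds for $n\ge2$ copies of one uniform law.

**(B)** (Mao et al., 2019.) For $n\ge3$, a law is that of a sum of $n$ variables uniform on $[0,1]$ if and only if it is below the uniform law on $[0,n]$ in the order $\le_{cx}$.

## 3. Formulation and attainable bounds

### 3.1. Formulation of multivariate Spearman's rho

On $\{X_i>0\}$, define the centred rank among positive values,
$$W_i=P(0<X_i'<X_i\mid X_i)-P(X_i'>X_i\mid X_i)\in[-q_i,q_i].$$
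Let $Z_i=1+W_i$ if $X_i>0$, and $Z_i=0$ otherwise. Put
$$S=\sum_iZ_i,\qquad K=\sum_i\Big\{1-\sum_xP(X_i=x)^3\Big\}.$$
For $I\subseteq\{1,\dots,d\}$, let $P_I$ be the probability that exactly the coordinates in $I$ are positive, and let $E_I$ denote expectation given this event.

**Theorem 1.** *For all margins and all $d\ge2$,*
$$\bar\rho=\frac{3\operatorname{Var}S-K}{d(d-1)},\qquad \operatorname{Var}S=\sum_IP_I\,E_I\Big(|I|-m+\sum_{i\in I}W_i\Big)^2,\tag{3}$$
$$\rho^+=\kappa_d\Big\{\sum_IP_I\prod_{i\notin I}p_i\;E_I\prod_{i\in I}(1+p_i+W_i)-1\Big\}.\tag{4}$$
*For $d=2$, both formulas reduce to (2).*

*Proof.* See Section S.1. ∎

The first identity in (3) is a form of the classical link between average rank correlation and the variance of rank sums (Kendall and Babington Smith, 1939). The second shows that $S$ is an integer plus a correction from the positive observations. The bounds below measure how far this correction can offset the variation of the integer.

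### 3.2. Bounds for arbitrary margins

The idea is to make $k+1$ coordinates positive with probability $\theta$ and $k$ positive otherwise, using the smallest positive values in the first case. The probabilities $a_i$ with which the coordinates take part in the first case range over
$$\mathcal A=\Big\{a:\ 0\le a_i\le\theta,\ \ 0\le q_i-a_i\le1-\theta,\ \ \sum_ia_i=(k+1)\theta\Big\}.$$
Let $Y_i\ge0$ be bounded variables with $P(Y_i>0)=q_i$, quantile functions $Q_i$, and $s=\sum_iEY_i$. Define
$$\Delta(Y)=\min_{a\in\mathcal A}\sum_i\int_{p_i}^{p_i+a_i}Q_i(u)\,du-\theta s.\tag{5}$$
The objective is separable and convex. It is minimized by starting from the lower limits on the $a_i$ and adding the smallest available values.

Let $T(Y)$ equal $s+\Delta(Y)_+/\theta$ with probability $\theta$, and $s-\Delta(Y)_+/(1-\theta)$ otherwise. For $\theta=0$ this means $T(Y)=s$. Write
$$\Delta=\Delta(Z),\qquad v_0=\operatorname{Var}T(Z)=\frac{\Delta_+^2}{\theta(1-\theta)}\quad(v_0=0\text{ if }\theta=0).$$
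Finally, put $M_0=\prod_ip_i\cdot Ee^{T(Y)}$ for $Y_i=\log(1+Z_i/p_i)$.

**Theorem 2.** *Fix arbitrary margins. The ranges of $\bar\rho$ and $\rho^+$ are closed intervals, and their upper ends are attained by the comonotone vector. Their lower ends are*
$$\bar\rho^{\min}=\frac{3v-K}{d(d-1)},\qquad \rho^{+,\min}=\kappa_d(M-1),$$
*where $v=\min\operatorname{Var}S$ and $M=\min E\prod_i2R_i$ satisfy*
$$v_0\le v\le v_0+q_{\max}^2,\qquad M_0\le M\le M_0\,e^{(\log p_{\min})^2/8}.$$
*If $m\le1$, then $\bar\rho^{\min}=-3\binom d2^{-1}\sum_{i<j}q_iq_j$ and $M=(1+\sum_iq_i/p_i)\prod_ip_i$.*

*Proof.* See Section S.2. ∎

The upper ends and the case $m\le1$ rest on known extremal structures (Puccetti and Wang, 2015; Dhaene and Denuit, 1999). The new part is the pair of two-sided bounds.

### 3.3. Exact bounds in terms of the zero probabilities

If the positive part of $X_i$ is continuous, then $Z_i$ has mass $p_i$ at zero and density $1/2$ on $[1-q_i,1+q_i]$. The range then depends only on the $p_i$. This case also governs counts.

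**Proposition 1.** *Fix $p_1,\dots,p_d$. The values of $\bar\rho$, or of $\rho^+$, over all count vectors with these zero probabilities form a dense subset of the range for continuous positive parts.*

*Proof.* See Section S.1. ∎

Hence each bound below is valid for count data, and is best possible there given the zero probabilities.

**Theorem 3.** *Let the positive parts be continuous, with $p_i=p$ and $q=1-p$, so that $m=dq$. The range of $\bar\rho$ is $[\bar\rho^{\min},1-p^3]$, where $\bar\rho^{\min}$ is as follows.*

*(i) If $m<2$, then, with $h=2(m-1)_+/d$,*
$$\bar\rho^{\min}=-3q^2+\frac{h(3p^2+6ph+2h^2)}{d-1}.$$

*(ii) If $m\ge2$, then*
$$\bar\rho^{\min}=-\frac{1-p^3}{d-1}+\frac{3v}{d(d-1)},\qquad v=\theta(1-\theta)\Big(1-\frac{k(k+1)}d\Big)_+^2,$$
*with one exception. If $d=5$ and $2/5<q<12/25$, the value of $v$ is instead*
$$v=\varepsilon^2\Big(1-\frac{50}3\varepsilon\Big),\qquad \varepsilon=\frac1{25}-\Big|q-\frac{11}{25}\Big|.$$

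*Proof.* See Section S.3. ∎

For $d=2$, part (i) gives $-3q^2$ when $p\ge1/2$ and $2p^3-1$ otherwise, in agreement with Arends et al. (2025b).

Now let the $p_i$ differ, still with continuous positive parts. The integrals in (5) equal $p_ia_i+a_i^2$. The minimizer $a_i$ is therefore $(c-p_i)/2$ truncated to $[(\theta-p_i)_+,\min(q_i,\theta)]$, with $c$ chosen so that $\sum_ia_i=(k+1)\theta$. With $b_i=q_i-a_i$,
$$\Delta=\theta(1-\theta)-\sum_ia_ib_i.\tag{6}$$

**Theorem 4.** *Let the positive parts be continuous. Then*
$$\bar\rho^{\min}=\frac{3v_0-\sum_i(1-p_i^3)}{d(d-1)}$$
*under any one of the following conditions:*

*(a) $\Delta\ge0$, $\ \sum_ia_i^2\ge5\theta\max_ia_i$ and $\sum_ib_i^2\ge5(1-\theta)\max_ib_i$;*

*(b) $\Delta<0$, $\ \sum_ia_i^2\ge5\theta q_{\max}$ and $\sum_ib_i^2\ge5(1-\theta)q_{\max}$;*

*(c) $\sum_iq_i^2\ge5$.*

*Proof.* See Section S.4. ∎

The lower bound on the orthant coefficient is also attained under heavy zero inflation.

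**Proposition 2.** *In the setting of Theorem 3, suppose that $k\ge3$ and $p^k\ge1/2$. Let $u=p+(k+1)\theta/d$ and $G(x,y)=\exp\{(y-x)^{-1}\int_x^y\log(2t)\,dt\}$. Then*
$$M=M_0=\theta\,p^{d-k-1}G(p,u)^{k+1}+(1-\theta)\,p^{d-k}G(u,1)^k,$$
*where the first term is omitted if $\theta=0$.*

*Proof.* See Section S.5. ∎

## 4. Numerical illustration

Two lower bounds on $\bar\rho$ were available before. One averages the sharp bivariate bounds, and the other uses $\operatorname{Var}S\ge0$. Table 1 compares them with Theorem 3.

**Table 1.** Bounds on $\bar\rho$ for a common zero probability.

| $d$ | $p$ | Bivariate bound | Variance bound | Sharp lower bound | Sharp upper bound |
|---|---|---|---|---|---|
| 3 | 0.60 | −0.4800 | −0.3920 | −0.3736 | 0.784 |
| 5 | 0.56 | −0.5808 | −0.2061 | −0.2060 | 0.824 |
| 8 | 0.80 | −0.1200 | −0.0697 | −0.0625 | 0.488 |
| 15 | 0.90 | −0.0300 | −0.0194 | −0.0167 | 0.271 |
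| 25 | 0.90 | −0.0300 | −0.0113 | −0.0106 | 0.271 |

For unequal margins, take 50 variables with $p_i=0.94$ and 50 with $p_i=0.91$, the two zero probabilities in the insurance example of Arends et al. (2025a). Then $k=7$ and $\theta=1/2$. The pair $(a_i,b_i)$ is $(0.0325,0.0275)$ or $(0.0475,0.0425)$, and $\Delta=0.104375$.

Condition (a) holds, so $\bar\rho^{\min}\approx-0.00209$, whereas the bivariate bounds give $-0.01687$. For any prescribed count margins with these zero probabilities, Theorem 2 determines the corresponding minimum to within $2.5\times10^{-6}$.

## 5. Conclusion

Separating zeros from positive values yields the range of the average pairwise Spearman's rho in every dimension when the zero probabilities agree, and under a balance condition when they differ. Outside the cases solved above, we have only the two-sided bounds of Theorem 2. Closed forms remain open for general prescribed count margins, for unbalanced zero probabilities, and for the orthant coefficient under light zero inflation.

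## Supplementary material

A *coupling* is a joint law with the prescribed margins. Every coupling of the $Z_i$ arises from a coupling of the $X_i$, by drawing each $X_i$ conditionally on $Z_i$. We therefore work with the $Z_i$, and we use independent randomization freely.

### S.1. Proofs of Theorem 1 and Proposition 1

If $X_i=0$, then $2R_i=p_i$. If $X_i>0$, then $2R_i-1=E[\operatorname{sgn}(X_i-X_i')\mid X_i]=p_i+W_i$. Thus $2R_i=p_i+Z_i$. Since $ER_i=1/2$, we get $EZ_i=q_i$ and
$$\rho_S(X_i,X_j)=3(EZ_iZ_j-q_iq_j).\tag{7}$$
For three reals, the sum of $\operatorname{sgn}(x-x')\operatorname{sgn}(x-x'')$ over the three choices of $x$ is $0$ if all are equal, and $1$ otherwise. Hence $3\operatorname{Var}Z_i=1-\sum_xP(X_i=x)^3$. Expanding $\operatorname{Var}S$ and conditioning on the pattern of zeros gives (3). Conditioning $\prod_i(p_i+Z_i)$ on the pattern gives (4).

For $d=2$, equation (7) reads $\rho_S=3p_{11}E_I[(1+W_1)(1+W_2)]-3q_1q_2$ with $I=\{1,2\}$. Now
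$$p_{11}-q_1q_2=p_{00}p_{11}-p_{01}p_{10},\qquad 3E_I[W_1W_2]=q_1q_2\rho_{S^*}.$$
Conditioning on the pattern of $X'$ gives $E_IW_1=p_{10}(1-2p_1^*-p_1^\dagger)$, because pattern $11$ contributes zero by symmetry. The same argument applies to $W_2$, and (2) follows. ∎

For Proposition 1, we jitter as in Denuit and Lambert (2005). Subtract independent uniform $(0,1)$ variables from the positive coordinates of a count vector $X$. The result has continuous positive parts and the same $p_i$. Given $X$, its mid-ranks are independent with means $R_i$, so both coefficients are unchanged.

Conversely, suppose $X$ has continuous positive parts. The counts $\mathbf 1(X_i>0)\lceil nR_i\rceil$ have the same $p_i$, and their mid-ranks are within $1/n$ of $R_i$. Let $n\to\infty$. ∎

### S.2. Proof of Theorem 2

We begin with an elementary fact.

**(F)** *If $N$ is integer-valued with mean $j+\beta$, where $j$ is an integer and $0<\beta<1$, there is an event $A$ with $P(A)=\beta$ and $E[N\mathbf 1_A]\ge(j+1)\beta$.*

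Indeed, if $P(N>j)\ge\beta$, take $A\subseteq\{N>j\}$. Otherwise take $A\supseteq\{N>j\}$, so that $E[N\mathbf 1_{A^c}]\le j(1-\beta)$.

Next, $\mathcal A$ contains a vector $a'$ with $a_i'\ge\theta q_i$ for all $i$. To see this, note that $\sum_i\min(q_i,\theta)\ge(k+1)\theta$. This is clear if more than $k$ of the $q_i$ exceed $\theta$. If $j\le k$ of them do, the sum is at least $j\theta+m-j\ge(k+1)\theta$. Since also $\theta m\le(k+1)\theta$, some $a'$ with $\theta q_i\le a_i'\le\min(q_i,\theta)$ has the required total, and it lies in $\mathcal A$.

**Lemma 1.** *For every coupling of the $Y_i$ in (5), $T(Y)\le_{cx}\sum_iY_i$.*

*Proof.* By Jensen's inequality we may assume $\theta>0$ and $\Delta(Y)>0$. Apply (F) to $N=\sum_i\mathbf 1(Y_i>0)$, and put $\alpha_i=P(A,\,Y_i>0)$. The $\alpha_i$ satisfy the inequalities defining $\mathcal A$, and their sum is at least $(k+1)\theta$. The lower limits $(\theta-p_i)_+\le\theta q_i$ sum to at most $(k+1)\theta$. Hence some $a\in\mathcal A$ satisfies $a\le\alpha$, and
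$$E\Big[\mathbf 1_A\sum_iY_i\Big]\ge\sum_i\int_{p_i}^{p_i+a_i}Q_i(u)\,du\ge\theta s+\Delta(Y).$$
So $T(Y)$ has the law of a contraction of $E[\sum_iY_i\mid\mathbf 1_A]$ towards its mean. Conditional Jensen finishes the proof. ∎

**Layers.** A *split* writes the law of each $Y_i$ on $(0,\infty)$ as $\mu_i^++\mu_i^-$, where the masses of the $\mu_i^+$ form a vector in $\mathcal A$. It is *sorted* if each $\mu_i^+$ is the lowest part of that law, and *proportional* if each $\mu_i^+$ is a multiple of it.

A *layer* is a family of measures $\nu_i$ with masses $\pi_i\le1$ and integer total mass. A *realization* of it is a random vector whose $i$th coordinate has law $\nu_i+(1-\pi_i)\delta_0$.

A split gives an upper layer $(\mu_i^+/\theta)$ and a lower layer $(\mu_i^-/(1-\theta))$; the upper one is absent if $\theta=0$. Mixing realizations of them with weights $\theta$ and $1-\theta$ gives a coupling. The mean sums in the two layers are $s+D/\theta$ and $s-D/(1-\theta)$, where
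$$D=\sum_i\int y\,d\mu_i^+-\theta s.$$

We construct realizations by an extreme-point argument of the kind used in balanced sampling (Deville and Tillé, 2004). Write each $\nu_i=\sum_{e\in\mathcal E_i}x_e\lambda_e$ as a finite combination of probability laws $\lambda_e$, called *pieces*, with $x_e>0$ and means $c_e$. Let $\mathcal L$ consist of the singletons, the sets $\mathcal E_i$, and the unions $\mathcal E_1\cup\dots\cup\mathcal E_i$. Any two members of $\mathcal L$ are nested or disjoint. Put $x(L)=\sum_{e\in L}x_e$.

**Lemma 2.** *The vector $x$ is a convex combination of vectors $y$ that have zero or two non-integer coordinates and satisfy*
$$c\cdot y=c\cdot x,\qquad \lfloor x(L)\rfloor\le y(L)\le\lceil x(L)\rceil\quad(L\in\mathcal L).$$

*Proof.* These constraints define a polytope containing $x$. Let $y$ be a vertex, and call $L\in\mathcal L$ integral if $y(L)$ is an integer. The whole index set is integral. Group the non-integer coordinates by the smallest integral set containing them. Each group has an integer sum, so it has at least two members.

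Suppose there are at least three non-integer coordinates. The perturbations of them that sum to zero on each group then form a space of dimension at least two. Some non-zero perturbation in this space is orthogonal to $c$. It preserves $y(L)$ for integral $L$, and all other constraints are slack. This contradicts $y$ being a vertex. ∎

Now draw $y$ with the weights of this combination. Select the *fixed* pieces, those with $y_e=1$. If there are two fractional pieces, select also one of them, with probabilities $y_e$. Since $y(\mathcal E_i)\le1$, the selected pieces belong to distinct coordinates. Give those coordinates values with laws $\lambda_e$, and set the others to zero. This realizes the layer, and the mean sum given $y$ is $c\cdot x$.

**Lemma 3.** *Suppose the positive values of all the $Y_i$ lie in one interval of length $\omega$. For each $\delta>0$ there is a coupling with $\sum_iY_i=T(Y)+\xi$ such that, given $T(Y)$ and some auxiliary variables, $\xi$ has mean zero and lies in an interval of length $\omega+d\delta$.*

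*Proof.* The optimal sorted split has $D=\Delta(Y)$. The proportional split with masses $a'$ has $D\ge0$. So the first, or a convex combination of the two, has $D=\Delta(Y)_+$.

Cut each of its layers into pieces supported on intervals of length at most $\delta$, and realize the layer as above. Given the layer and $y$, each fixed piece varies by at most $\delta$, and the remaining selected value varies by at most $\omega$. ∎

We can now prove the theorem. Both coefficients are continuous affine functions on the weakly compact convex set of couplings of the $R_i$, so their ranges are closed intervals. Products of non-negative coordinates are supermodular, so comonotonicity maximizes both (Puccetti and Wang, 2015, Theorem 2.1).

Lemma 1 gives $v\ge v_0$ and $M\ge M_0$. For the other inequalities, use Lemma 3 and let $\delta\to0$:

- For $Y=Z$, take $\omega=2q_{\max}$. A variable confined to an interval of length $\omega$ has variance at most $\omega^2/4$.
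- For $Y_i=\log(1+Z_i/p_i)$, the positive values lie in $[\log2,\log(2/p_{\min})]$. By Hoeffding's lemma, a centred $\xi$ confined to an interval of length $\omega$ has $Ee^{\xi}\le e^{\omega^2/8}$.

If $m\le1$, the events $\{Z_i>0\}$ can be made disjoint. All products of two or more distinct $Z_i$ then take their least possible value, zero. Substituting in (7) and in $E\prod_i(p_i+Z_i)$ gives the last claim. ∎

### S.3. Proof of Theorem 3

Under comonotonicity all $Z_i$ coincide, which gives the upper end $1-p^3$. By convexity and symmetry, $a_i=(k+1)\theta/d$ minimizes (5) whenever the margins are equal. Then (6) gives
$$\Delta=\theta(1-\theta)\{1-k(k+1)/d\}.$$
So the general expression for $v$ in (ii) is $v_0$.

A *packing* is a measure on tuples of at most $d$ positive numbers whose entries, counted together, have Lebesgue measure on $[p,1+q]$. If its total weight is $2/d$, it yields a coupling: draw a tuple, place its entries in distinct random positions, and fill the rest with zeros. If every tuple sums to $m$, the weight is automatically $2q/m=2/d$.

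We use two building blocks. A measure symmetric about $\sigma/2$ can be arranged in pairs with sum $\sigma$. For an interval $J$, the triples $(z,z,\sigma-2z)$, $z\in J$, with weight $dz/2$, use density $1$ on $J$ and density $1/4$ on $\sigma-2J$.

#### S.3.1. The case $m<2$

Theorem 2 covers $m\le1$. For $1<m<2$, put $c=p+2h$. Arrange $[p,c]$ in pairs with sum $p+c$, and leave $[c,1+q]$ as singletons. The total weight is $h+2q-2h=2/d$, and a pair is drawn with probability $\theta$.

Let $Y_i=\min(Z_i,c)$. For every coupling,
$$2E\sum_{i<j}Z_iZ_j\ge E\Big(\sum_iY_i\Big)^2-\sum_iEY_i^2\ge E\,T(Y)^2-\sum_iEY_i^2,$$
by Lemma 1. Here $T(Y)$ equals $p+c$ with probability $\theta$ and $c$ otherwise. Both inequalities are therefore equalities for our coupling, for which $E\sum_{i<j}Z_iZ_j=\theta\{(p+h)^2-h^2/3\}$. Equation (7) and $\theta=dh/2$ give (i).

#### S.3.2. The case $m\ge2$ outside the exception

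It suffices to attain $v_0$. If $\theta=0$ or $k(k+1)\le d$, take the optimal sorted split. By (A), its two intervals can be arranged in $(k+1)$-tuples and $k$-tuples with constant sums. Then $S$ has the law of $T(Z)$.

Now let $\theta>0$ and $k(k+1)>d$. We need a packing in which all sums equal $m$.

*Suppose $k\ge3$.* Let $V$ be uniform on $[p,p+2\theta/d]$ with probability $\theta$, and zero otherwise. Let $Q_V$ be its quantile function, and put $H=k^2/d$. Consider
$$f(\beta)=H\beta(1-\beta)-\int_{1-\beta}^1\{Q_V(u)-EV\}\,du.$$
This function vanishes at $0$ and $1$, and $f(\theta)=\theta(1-\theta)(H-1+k/d)>0$. Its second derivative is $-2H+2/d<0$ on $(0,\theta)$ and $-2H$ on $(\theta,1)$. Thus $f\ge0$, which says that $V-EV$ is below the uniform law on $[-H,H]$ in convex order. By symmetry, so is $EV-V$.

The interval $[p+2\theta/d,1+q]$ has length $2k/d$ and midpoint $(m-EV)/k$. By (B), $k$ variables uniform on it can be coupled with $V$ so that their sum is $m-V$. These variables, together with $V$ when it is positive, form the required packing after scaling the weight by $2/d$.

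*Suppose $k=2$, so that $d\in\{3,4,5\}$.* Put $J=[p,m-1-q]$ and $J'=[m-1-q,1+q]$. The interval $J$ has length $\theta$ and midpoint $(d-2)q/2<m/3$. The interval $J'$ is symmetric about $m/2$. It is enough to arrange $J$ and a symmetric part of $J'$ in triples with sum $m$, since the rest can be paired.

If $q\ge3/(d+1)$, choose $\lambda\in(0,1)$ such that the density equal to $1$ on $J$ and $\lambda$ on $J'$ has mean $m/3$. This is possible because $m/3<1$. For three copies, the condition in (A) is $m-3p\ge2q$, which holds.

If $q<3/(d+1)$, then $[2p,m-2p]\subset J'$, and there are three cases.

- **$d=3$.** The triples $(z,z,m-2z)$, $z\in J$, use density $1/4$ on $m-2J$. Its mirror image $2J$ is centred at $m/3$, so by (A) density $1/4$ on it can be arranged in triples too. Both intervals lie in $[2p,m-2p]$.
- **$d=4$.** The same triples suffice, because $m-2J=[2p,m-2p]$ is symmetric.
- **$d=5$ and $0.48\le q<0.5$.** Put $L=2\theta/5\in[0.16,0.2]$ and $t=\{L(5q/2-6/5)\}^{1/2}\le0.1$. Define $g$ on $J$ to be $1$ up to $p+L-t$, then $1/2$ up to $p+L+t$, and then $0$. It has mass $L$ and mean $p+(L^2+t^2)/(2L)=m/4$. As $J$ has midpoint $3m/10$, the density $1-g$ has mean $m/3$.

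  The density $1-g$ is non-decreasing on a support of length $3q-1.2+t$. This is at most $7q-3=3(m-1-q-m/3)$, so (A) arranges it in triples.

  Next apply (A) to two copies of $g/L$ and the uniform law on $[2p,m-2p]$. The condition holds because $m-4p\ge0.32>L+t$. These triples use mass $L/2\le0.1$ uniformly from an interval of length at least $0.32$, leaving a non-negative symmetric remainder.

#### S.3.3. The exceptional case

Let $d=5$ and $0.4<q<0.48$. Define the following points; all decimals are exact.

| | $\varepsilon$ | $z_1$ | $z_2$ | $z_3$ | $z_4$ | $z_5$ |
|---|---|---|---|---|---|---|
| $q\le0.44$ | $q-0.4$ | $1-q$ | $3q-0.6$ | $3q-0.6$ | $1.6-2q$ | $8q-2.4$ |
| $q\ge0.44$ | $0.48-q$ | $3q-0.76$ | $1.16-q$ | $5q-1.48$ | $8q-2.8$ | $2-2q$ |

In both rows,
$$p\le z_1<z_2\le z_3\le z_4<z_5\le2z_1<2z_2\le1+q,$$
$$z_2-z_1=4\varepsilon,\quad z_5-z_4=10\varepsilon,\quad z_5+2z_1=m+\varepsilon,\quad z_4+2z_2=z_3+1+q=m-\varepsilon.$$
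In the first row, $z_1=p$ and $z_2=z_3$. In the second, $z_5=2p$ and $[z_2,z_3]$ is centred at $(m-\varepsilon)/3$.

Put $w(z)=z_5-\frac52(z-z_1)$. Our packing has three blocks.

1. Take the triples $(z,z,m+\varepsilon-2z)$, $z\in[p,z_1]$, with weight $dz/2$. If present, they use density $1/4$ on $[z_5,2z_1]$. Arrange the rest of that interval in pairs with sum $m+\varepsilon$.
2. For $z\in[z_1,z_2]$, take the triples $(z,z,w(z))$ with weight $dz/2$ and the pairs $(2z,w(z))$ with weight $2\,dz$. These use exactly $[z_1,z_2]$, $[z_4,z_5]$ and $[2z_1,2z_2]$. Their sums are uniform on $[m-\varepsilon,m+\varepsilon]$.
3. Arrange $[z_2,z_3]$ in triples by (A), and pair $[z_3,z_4]$ with $[2z_2,1+q]$. All sums equal $m-\varepsilon$.

The blocks have weights $1/5-5\varepsilon$, $10\varepsilon$ and $1/5-5\varepsilon$, which total $2/5$. They define a coupling whose sum $S^\circ$ has variance
$$(1-25\varepsilon)\varepsilon^2+25\varepsilon^3/3=\varepsilon^2(1-50\varepsilon/3).$$

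We prove optimality by a rounding argument, akin to the dual weighting functions of Lueker (1983). Fix $t\in(m-\varepsilon,m+\varepsilon)$, and choose $\zeta\in(z_1,z_2)$ with $2\zeta+w(\zeta)=t$. Let
$$n(z)=\mathbf 1(z>0)+\mathbf 1(z>w(\zeta)),\qquad N=\sum_in(Z_i).$$
The event $A^\circ=\{S^\circ>t\}$ consists of block 1 and the part $z<\zeta$ of block 2.

- On $A^\circ$, the positive entries lie in $[p,\zeta]\cup(w(\zeta),2\zeta]$. There $N=4$ and $Z_i\le\zeta n(Z_i)$.
- Off $A^\circ$, they lie in $[\zeta,w(\zeta)]\cup[2\zeta,1+q]$. There $N=3$ and $Z_i\ge\zeta n(Z_i)$.

With $\beta=P(A^\circ)$ we get $EN=3+\beta$, and this mean is the same for every coupling. For an arbitrary coupling, (F) provides an event $A$ of probability $\beta$ with
$$E[S\mathbf 1_A]\ge4\zeta\beta-\sum_iE\{\zeta n(Z_i)-Z_i\}_+=E[S^\circ\mathbf 1_{A^\circ}].$$
Hence $E(S-t)_+\ge E[(S-t)\mathbf 1_A]\ge E(S^\circ-t)_+$. For all other $t$, we have $E(S^\circ-t)_+=(m-t)_+\le E(S-t)_+$. The means agree, so $S^\circ\le_{cx}S$ and $v=\operatorname{Var}S^\circ$. ∎

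### S.4. Proof of Theorem 4

**Lemma 4.** *Consider a layer made of finitely many uniform pieces, point masses allowed, and let $h>0$. Suppose that:*

- *the pieces of coordinate $i$ have half-lengths in $[\eta_i,h]$, where $\eta_i\ge0$;*
- *two pieces have midpoints at most $h$ apart whenever they belong to one coordinate, or to two coordinates with masses $\pi_i,\pi_j<1$;*
- *$\sum_i\pi_i\eta_i\ge5h$.*

*Then the layer has a realization with constant sum.*

*Proof.* Discard coordinates of mass zero, order the rest by decreasing $\eta_i$, and draw $y$ as in Lemma 2. Summation by parts, with the constraints on the unions $\mathcal E_1\cup\dots\cup\mathcal E_i$, gives
$$\sum_iy(\mathcal E_i)\eta_i\ge\sum_i\pi_i\eta_i-h\ge4h.$$
The fractional pieces contribute at most $h$ to the left side. So the fixed pieces have total half-length $H\ge3h$.

If $\pi_i=1$, then $y(\mathcal E_i)=1$. Two fractional pieces therefore belong to one coordinate or to two coordinates of mass below one, and their midpoints are within $h$. Let $\xi$ be the midpoint of the selected fractional piece minus its mean given $y$, with $\xi=0$ if there is none. Then $|\xi|\le h\le H/3$.

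Given $\xi$, replace the law of each fixed piece, rescaled to $[-1,1]$, by the density
$$u\mapsto\tfrac12(1-3\xi u/H).$$
Averaging over $\xi$ restores the uniform law, so the margins are unchanged. The replacement shifts the total mean of the fixed pieces by $-\xi$. The means of all selected laws therefore sum to $c\cdot x$.

The non-degenerate selected laws have densities that are monotone in the same direction. Each fixed piece has its mean at least $2/3$ of its half-length from either endpoint. These distances sum to at least $2H/3\ge2h$, which bounds every support length. By (A), the selected laws can be coupled with constant sum $c\cdot x$. ∎

*Case (a).* Take the optimal sorted split, for which $D=\Delta$. In the upper layer, coordinate $i$ is one uniform piece with mass $a_i/\theta$, half-length $a_i$ and midpoint $1-b_i$.

Suppose $0<a_i,a_j<\theta$ and $b_i>b_j$. Moving a little mass from $a_j$ to $a_i$ is feasible. Since $a$ maximizes $\sum_ia_i(q_i-a_i)$, this forces $b_i-a_i\le b_j-a_j$. Hence $b_i-b_j\le\max_la_l$, and Lemma 4 applies with $\eta_i=a_i$ and $h=\max_la_l$.

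The lower layer has masses $b_i/(1-\theta)$, half-lengths $b_i$ and midpoints $1+a_i$. The same argument applies with $(a,\theta)$ and $(b,1-\theta)$ interchanged. So $S$ can be given the law of $T(Z)$, and $v=v_0$.

*Case (b).* The optimal sorted split has $D=\Delta<0$. The proportional split with the same masses has $D=\theta(1-\theta)>0$. Some convex combination of the two has $D=0$.

Its upper layer has pieces with half-lengths in $[a_i,q_{\max}]$ and midpoints in $[1-q_{\max},1]$. Its lower layer has pieces with half-lengths in $[b_i,q_{\max}]$ and midpoints in $[1,1+q_{\max}]$. Lemma 4 applies to both with $h=q_{\max}$. Thus $S=m$ is attainable, and $v=v_0=0$.

*Case (c).* Form a single layer from the laws of the $Z_i$ on $(0,\infty)$ and one extra coordinate with measure $(1-\theta)\delta_0$. Apply Lemma 4 with $h=1$, with $\eta_i=\pi_i=q_i$, and with $\eta=0$ for the extra coordinate. Deleting that coordinate leaves a coupling with constant sum. Hence $v=0$, and $v_0=0$ because $0\le v_0\le v$. ∎

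### S.5. Proof of Proposition 2

Let $Y_i=\log(2R_i/p)$, and take the sorted split with $a_i=(k+1)\theta/d$. It is optimal in (5) and cuts each $R_i$ at $u$. The mean sum in the upper layer is at least $(k+1)\log2$. In the lower layer it is at most $k\log(2/p)$, which does not exceed $(k+1)\log2$ because $p^k\ge1/2$. So $\Delta(Y)\ge0$.

In each layer, the positive values have density proportional to $e^y$ on an interval of length at most $\log(1/p)\le\frac13\log2$. Rescaled to $[0,1]$, this density is at least $2^{-1/3}>2/3$. Its mean is therefore at least a third of the length away from the right endpoint.

Since $k\ge3$, (A) couples $k+1$ copies in the upper layer, and $k$ copies in the lower layer, with constant sums. Placing the entries in distinct random positions gives $\sum_iY_i$ the law of $T(Y)$. Hence $M=M_0$. The two constant sums are $(k+1)\log\{G(p,u)/p\}$ and $k\log\{G(u,1)/p\}$, which gives the stated expression. ∎
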